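\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Pair rationality and deferred acceptance on restricted domains: an exact condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{AB} characterize deferred acceptance (DA) by strategy-proofness, individual rationality, and pair rationality. We determine the common domains of strict preferences on which this characterization holds in every market, that is, for all populations, capacities, and priorities. It holds if and only if the objects can be ordered, starting from the outside option, so that any object that can be ranked first in a menu containing the outside option can be ranked first there with an earlier alternative second. The same condition is necessary and sufficient for DA to be undominated among strategy-proof rules in every market. We also give exact conditions for the marriage problem with agent-specific domains and an unrestricted receiving side, and for markets of a given size in which everyone is eligible for every object and every object can be ranked first.
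\end{abstract}

\section{Introduction}

Three axioms single out deferred acceptance (DA) in the marriage problem: strategy-proofness (SP) for the proposers, individual rationality (IR), and pair rationality (PR) \citep{AB}. \citet{EYa} prove that the corresponding axioms single out top trading cycles (TTC) in object reallocation. Both theorems assume unrestricted preferences. \citet{EYb} begin to test this parallel on restricted domains, and find that the TTC theorem is lost under single-peakedness and retained under single-dippedness.

We take up the DA side of the parallel, for all domains of strict preferences at once. The usual proof lets an agent truncate her list just below a given object. The same step underlies a second basic result of market design: no SP rule Pareto dominates DA \citep{APR}, or indeed any non-wasteful rule satisfying SP and IR \citep{Erdil}. But truncations need not be admissible. If preferences derive from location, a student who accepts a distant school also accepts those on the way. A clearinghouse may also require lists of a minimum length.

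We show that both results have exactly one obstruction, which we call a \emph{trap}. A trap is a set of objects, each of which can be ranked first in some menu, but only with another object of the set second. On a common domain, each of the results holds in every market if and only if there is no trap (Theorem~\ref{thm:main}). In particular, they hold on the same domains. The absence of traps is equivalent to the ordering condition in the abstract, and can be checked in polynomial time from a list of the admissible preferences (Proposition~\ref{prop:order}). It is much weaker than the availability of truncations: it holds on every convex domain in which the outside option can be ranked first (Proposition~\ref{prop:convex}).

We then fix the population. Theorem~\ref{thm:marriage} gives the exact condition in the marriage problem when each proposer has her own domain and the receivers are unrestricted. Theorem~\ref{thm:size} gives it for each number of agents and vector of capacities, when everyone is eligible for every object and every object can be ranked first. Finally, single-peakedness and single-dippedness have the same effect on DA, although they have opposite effects on TTC. With two or more objects, all acceptable and open to everyone, the characterization holds on either domain for all priorities exactly when seats outnumber agents (Proposition~\ref{prop:line}). All our conditions concern validity for every priority profile. We do not classify individual priority profiles.

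The closest work on DA treats particular classes of domains. \citet{HK}, \citet{AM}, and \citet{Zhang} extend the two results to general allocation problems, while keeping the freedom to raise the outside option in one's ranking. \citet{ST} study one-to-one markets in which agents may lack outside options but rank partners freely. When nobody has an outside option, uniqueness survives only for the short side. \citet{KK} show that DA cannot be improved upon even without outside options, because some schools take over their role, and they construct subdomains on which it can be.\footnote{The domain of all rankings that put the outside option last has a trap when there are at least two objects. The markets in which we improve upon DA on this domain leave some agents unassigned, so no school serves as an outside option.} For TTC, \citet{GT} show that the efficiency-based characterizations hold exactly on the domains satisfying their top-two condition. Theorem~\ref{thm:main} is a counterpart of their result for DA. \citet{EYc} combine DA and TTC in one model, restricting exchange rights rather than preferences.

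\section{Model}

There is a finite set $O$ of objects and an outside option $0$. A \emph{domain} is a nonempty set of strict orders on $O\cup\{0\}$. Agent $i$ has a preference $P_i$ in a domain $\mathcal D_i$, and $R_i$ is the associated weak order. An object is \emph{acceptable} if it is ranked above $0$. Unless we say otherwise, the domain is \emph{common}: $\mathcal D_i=\mathcal D$ for all $i$.

A \emph{market} consists of a set $N$ of $n$ agents and, for each object $a$, a capacity $q_a\geq1$ and a strict priority order on a subset of $N$. The agents in this subset are \emph{eligible} for $a$. Under \emph{full eligibility}, everyone is eligible for every object. An allocation $\mu$ gives each agent either $0$ or an object for which she is eligible, and gives each object $a$ to at most $q_a$ agents. An object is \emph{full} if it has no empty seat. A rule $\phi$ selects an allocation $\phi(P)$ at each profile $P\in\prod_i\mathcal D_i$.

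We use the following axioms. A rule satisfies an axiom on allocations if its selection does so at every profile.

A rule $\phi$ satisfies \emph{strategy-proofness (SP)} if $\phi_i(P)\,R_i\,\phi_i(\widetilde P_i,P_{-i})$ for all $P$, $i$, and $\widetilde P_i\in\mathcal D_i$.

An allocation $\mu$ satisfies \emph{individual rationality (IR)} if $\mu(i)\,R_i\,0$ for all $i$.

An allocation $\mu$ is \emph{non-wasteful} if $a$ is full whenever an agent $i$ eligible for $a$ has $a\,P_i\,\mu(i)$. It satisfies \emph{pair rationality (PR)} if, in addition, everyone assigned to $a$ then outranks $i$ at $a$. It is \emph{stable} if it satisfies IR and PR.

A rule $\phi$ \emph{dominates} a rule $\psi$ if $\phi\neq\psi$ and $\phi_i(P)\,R_i\,\psi_i(P)$ for all $P$ and $i$.

Under \emph{deferred acceptance}, an agent who is not being held applies to her favorite acceptable object for which she is eligible and which has not rejected her. If there is none, she receives $0$. Each object holds its highest-priority applicants up to capacity and rejects the others. We use three standard facts \citep{GS,DF,Roth,RS}. The outcome does not depend on the order of applications. It is stable, and every agent weakly prefers it to every stable allocation. The resulting rule satisfies SP.

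With unit capacities, this is the marriage problem. The objects are the receivers, priorities are their preferences, and the eligible agents are those they find acceptable. Since SP is required only of proposers, a rule for the marriage problem amounts to a separate rule for each priority profile.

\section{Results}

A \emph{menu} is a subset of $O\cup\{0\}$ that contains $0$. Let $a\in S\subseteq O$. A domain \emph{confines $a$ to $S$ through the menu $E$} if some preference in the domain ranks $a$ first in $E$, and every such preference ranks a member of $S$ second in $E$. A \emph{trap} of $\mathcal D$ is a nonempty set $S\subseteq O$, together with menus $(E_a)_{a\in S}$, such that $\mathcal D$ confines each $a\in S$ to $S$ through $E_a$.

For example, if $\mathcal D$ consists of $a\succ b\succ0$ and $b\succ a\succ0$, then $\{a,b\}$ is a trap. Adding $a\succ0\succ b$ leaves no trap, although it is still impossible to report that only $b$ is acceptable.

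\begin{theorem}\label{thm:main}
For any common domain $\mathcal D$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\mathcal D$ has no trap.
\item[(ii)] In every market, DA is the unique rule satisfying SP, IR, and PR.
\item[(iii)] In every market, no SP rule dominates DA.
\item[(iv)] In every market, no SP rule dominates a non-wasteful rule satisfying SP and IR.
\end{enumerate}
If $\mathcal D$ has a trap, then for any capacities and all sufficiently large $n$, the uniqueness in (ii) fails in some market with full eligibility. If every capacity is at least two, the same is true of the conclusion of (iii).
\end{theorem}

Our counterexamples all use one construction. It generalizes the three-agent rule of \citet{EYb}, under which the other agents' reports decide whether a member of a top trading cycle gets her first choice.\footnote{The cycles below correspond to the rotations of \citet{IL}. The passage between rooted trees and maps with a single cycle also underlies the proof of the Markov chain tree theorem by \citet{AT}. \citet{GT} use a related reachability condition to decide when their rule departs from TTC.}

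Let $S\subseteq O$ be nonempty. Suppose there are distinct agents $i_a$, $a\in S$, called \emph{holders}, such that the domain of $i_a$ confines $a$ to $S$ through a menu $E_a$. A report of $i_a$ is \emph{aligned} if it ranks $a$ first in $E_a$. Its second choice in $E_a$ is then a \emph{pointer} $s(a)\in S\setminus\{a\}$. For each agent who is not a holder, we designate one report as aligned. A profile is \emph{unicyclic} if all reports are aligned and the map $s$ has exactly one cycle.

We always shrink $S$ first, so that unicyclic profiles exist. To do so, draw an arc from $a$ to each possible value of $s(a)$, and replace $S$ by a minimal nonempty subset that no arc leaves. Each remaining object is confined to this subset through its original menu. By minimality, each can be reached from every other. Fix one of them, and let every other object point along a shortest path to it. Every cycle of $s$ then contains the fixed object, so there is exactly one.

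Call $i_a$ \emph{pivotal} if all other agents' reports are aligned and their pointers lead from every object of $S\setminus\{a\}$ to $a$. Whether she is pivotal does not depend on her own report. Moreover, a profile is unicyclic with $a$ on the cycle if and only if $i_a$ is pivotal and her report is aligned.

\begin{lemma}\label{lem:sp}
Suppose that the market has the following property.
\begin{enumerate}
\item[$(*)$] If a pivotal holder's report is not aligned, DA gives her the first choice in her menu under that report.
\end{enumerate}
Let $\phi$ be a rule that gives all agents their DA assignments, except for the holders on the cycle at unicyclic profiles. If these holders always receive the first choices in their menus, or always receive the second choices, then $\phi$ satisfies SP.
\end{lemma}

\begin{proof}
Fix an agent and the others' reports. Unless she is a pivotal holder, she receives her DA assignment whatever she reports, so she cannot gain. If she is a pivotal holder $i_a$, every report gives her its first choice from a fixed set. This set is $E_a$ in the first case and $E_a\setminus\{a\}$ in the second.
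\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Stable rules are non-wasteful and satisfy IR. Since DA is stable, satisfies SP, and dominates every other stable rule, (iv) implies (ii) and (iii). We show that (i) implies (iv), and that a trap refutes both (ii) and (iii).

\medskip
\noindent\textbf{Domination produces a trap.}
Suppose an SP rule $\phi$ dominates a non-wasteful rule $\psi$ satisfying SP and IR. If $\phi_i(P)\neq\psi_i(P)$, call $i$ a \emph{mover} at $P$, and say that she \emph{leaves} $\psi_i(P)$ and \emph{enters} $\phi_i(P)$. A mover prefers what she enters, so it is an object and it is full under $\psi(P)$. Hence no object is entered by more agents than leave it. Every mover enters an object. Summing over objects, we find that every mover also leaves an object, and that each object is entered by as many agents as leave it.

Let $S$ be the set of objects that are entered at some profile. Then $S$ is nonempty, and for all $P$ and $i$,
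\begin{equation}\label{eq:move}
\phi_i(P)\neq\psi_i(P)\quad\Longrightarrow\quad\phi_i(P)\in S\ \text{ and }\ \psi_i(P)\in S.
\end{equation}

Fix $a\in S$ and an agent $i$ who enters $a$ at a profile $P$. Define
\[
A=\{\phi_i(\widetilde P_i,P_{-i}):\widetilde P_i\in\mathcal D\},\qquad
B=\{\psi_i(\widetilde P_i,P_{-i}):\widetilde P_i\in\mathcal D\}\cup\{0\}.
\]
By SP and IR, whatever $i$ reports against $P_{-i}$, she receives her reported first choice in $A$ under $\phi$ and her reported first choice in $B$ under $\psi$. Since $a\,P_i\,\psi_i(P)$, we have $a\notin B$, and $P_i$ ranks $a$ first in the menu $E_a=A\cup B$.

Let $\widetilde P_i\in\mathcal D$ rank $a$ first and $b$ second in $E_a$. If $b\in B$, this report yields $a$ under $\phi$ and $b$ under $\psi$. If $b\notin B$, some report yields $b$ under $\phi$ and something else under $\psi$. In either case, \eqref{eq:move} gives $b\in S$. Thus $S$ is a trap.

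\medskip
\noindent\textbf{A second stable rule.}
Given a trap, consider the market whose agents are the holders and whose capacities are one. Holder $i_a$ is eligible exactly for the objects in $E_a$, and she has the lowest priority at $a$. When all reports are aligned, DA gives $a$ to $i_a$ for every $a\in S$. At unicyclic profiles, let $\phi$ instead give $s(a)$ to $i_a$ for each $a$ on the cycle. In all other respects, $\phi$ agrees with DA.

The modified allocation is stable. It satisfies IR because each menu contains $0$. A holder off the cycle receives the first choice in her menu. A holder $i_a$ on the cycle prefers only $a$ in her menu, and $a$ goes to an agent who outranks her.

To verify $(*)$, let a pivotal holder $i_a$ rank $x\neq a$ first in $E_a$, and let the other holders apply before her. If $x\notin S$, she obtains $x$ without competition. If $x\in S$, she displaces $i_x$, who applies to $s(x)$, and so on. This chain follows the pointers without repeating an object and ends at the empty seat of $a$. So $i_a$ keeps $x$. By Lemma~\ref{lem:sp}, $\phi$ satisfies SP, and (ii) fails.

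\medskip
\noindent\textbf{An improvement upon DA.}
Now set all capacities to two and fix $r\in S$. Keep the holders and their eligibility. Add an agent $f_a$ for each $a\in S$, eligible only for $a$, and an agent $g$, eligible only for $r$. The aligned report of each new agent makes her one eligible object acceptable. At each $a\in S$, agent $i_a$ has the lowest priority and $f_a$ the second lowest.\footnote{The new agents create inefficiency in the manner of the interrupters of \citet{Kesten}.}

Consider a unicyclic profile. Let $i_a$ and $f_a$ apply first, for all $a\in S$, so that they fill $a$. Then $g$ applies to $r$ and displaces $i_r$, who applies to $s(r)$, and so on. When this chain first returns to an object $b$ that it has already visited, $b$ rejects $f_b$, and DA ends. By then the chain has gone around the cycle. Thus DA gives $s(a)$ to $i_a$ for each $a$ on the cycle. Let $\eta$ give $a$ to each of these holders instead, and agree with DA in all other respects. This is feasible because $s$ permutes the cycle, and $\eta$ dominates DA.

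To verify $(*)$, let a pivotal holder $i_a$ rank $x\neq a$ first in $E_a$, and let her apply last. The chain started by $g$ follows the pointers from $r$ and ends at the empty seat of $a$. If $x\notin S$, then $i_a$ obtains $x$ without competition. If $x\in S$, she is accepted there and starts a second chain along the pointers. It meets an object $b$ of the first chain, possibly at $x$ itself and at the latest at $a$. There $f_b$ is rejected, and DA ends with $i_a$ at $x$. By Lemma~\ref{lem:sp}, $\eta$ satisfies SP, and (iii) fails.

\medskip
\noindent\textbf{Extension to full eligibility and other capacities.}
Take either of the two markets, with its capacity $c\in\{1,2\}$, and let $q_a\geq c$ for all $a$. We may ignore objects that are never acceptable. For every other object $a$, add $q_a-c$ \emph{residents} and more than $\sum_bq_b$ \emph{guards}, each with an aligned report under which $a$ is acceptable. Object $a$ ranks its residents first, then the originally eligible agents in their original order, then its guards, and then everyone else. Varying the number of guards gives every sufficiently large $n$.

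Suppose the added agents' reports are aligned. The \emph{completion} of an allocation of the original market seats the residents at their objects and gives the remaining seats of each object to its highest-priority guards. The completion of a stable allocation is stable, by the choice of priorities. Conversely, take a stable allocation of the new market. Some guard of $a$ is unassigned, so $a$ is full and goes only to agents in its first three priority groups. As this holds for every $a$, stability forces the allocation to be the completion of an allocation of the original market. If an originally eligible agent prefers $a$ to her assignment, no guard holds $a$, so $c$ original agents who outrank her do. Hence the underlying allocation is stable. By agent-optimality, DA in the new market is the completion of DA in the original one.

Extend $\phi$ or $\eta$ by taking its completion when all added agents' reports are aligned, and by using DA otherwise. The original rule fills as many seats of each object as DA does, so added agents always receive their DA assignments. An original agent faces either the original rule or DA, and cannot affect which. The extension therefore satisfies SP and differs from DA. It is stable in the case of $\phi$, and it dominates DA in the case of $\eta$.
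\end{proof}

A truncation places the outside option directly after a given object. The next result shows that it is enough to be able to approach the outside option one step at a time.

\begin{proposition}\label{prop:order}
A domain $\mathcal D$ has no trap if and only if $O\cup\{0\}$ can be ordered, starting with $0$, so that the following holds: whenever some preference in $\mathcal D$ ranks an object first in a menu, some preference in $\mathcal D$ ranks it first and an earlier alternative second in that menu. This can be decided in time polynomial in $|O|$ and $|\mathcal D|$.
\end{proposition}

\begin{proof}
Given such an order, the earliest member of a nonempty set $S$ is not confined to $S$, so there is no trap. Conversely, start with $S=O$ and repeatedly remove an object that is not confined to the current $S$ through any menu. If the process stops at a nonempty set, that set is a trap. Otherwise, the order of removal has the required property.

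It remains to test whether $a$ is confined to $S$. For each $P\in\mathcal D$ under which $a$ is acceptable, start with the menu $E$ consisting of $a$ and everything that $P$ ranks below $a$. While some $Q\in\mathcal D$ ranks $a$ first and some $x\notin S$ second in $E$, delete $x$ from $E$, declaring failure if $x=0$. If the procedure ends without failure, $a$ is confined through $E$. Conversely, suppose $a$ is confined through a menu $E^*$ in which $P$ ranks $a$ first. Initially $E^*\subseteq E$. An alternative $x$ selected for deletion cannot lie in $E^*$, since $Q$ would rank it second there. So the inclusion is preserved and the procedure does not fail. Each run makes at most $|O|$ deletions.
\end{proof}

Call a domain \emph{convex} if it consists of the orders represented by the tie-free members of a convex set of utility functions on $O\cup\{0\}$. Suppose, for instance, that each alternative $x$, including $0$, has a vector $z_x$ of characteristics. The utilities $\beta\cdot z_x$ generate a convex domain as $\beta$ ranges over a convex set. So do Euclidean preferences with ideal point $\beta$, which are represented by $2\beta\cdot z_x-\|z_x\|^2$. Such domains can exclude truncations. If the alternatives lie on a line with $0$ at one end, anyone with Euclidean preferences who accepts the object at the other end accepts every object.

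The following is an ordinal analogue of the theorem of \citet{Holmstrom} that Groves schemes remain unique on convex domains.

\begin{proposition}\label{prop:convex}
If $\mathcal D$ is convex and some preference in $\mathcal D$ ranks $0$ first, then $\mathcal D$ has no trap.
\end{proposition}

\begin{proof}
Let $v$ be a tie-free utility function in the convex set that ranks $0$ first. Suppose $S$ is a trap, and let $a$ maximize $v$ on $S$. Take a tie-free $u$ in the convex set that ranks $a$ first in $E_a$, and let $u_t=(1-t)u+tv$. Only finitely many values of $t$ produce ties. Since $v(0)>v(a)$, there is a first $t^*\in(0,1)$ at which $a$ ties with another member of $E_a$. For $t$ slightly below $t^*$, the function $u_t$ represents a preference in $\mathcal D$ that ranks $a$ first in $E_a$, and its second choice $b$ there ties with $a$ at $t^*$. As $u_t(b)-u_t(a)$ is affine in $t$, we have $v(b)>v(a)$. Hence $b\notin S$, a contradiction.
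\end{proof}

We turn to fixed populations. The trap found in the proof of Theorem~\ref{thm:main} may use the same agent for several objects, and may involve more objects than the agents can fill. For stable rules, we can tie it to a single allocation.

\begin{lemma}\label{lem:anchor}
Fix a market with agent-specific domains, and suppose a rule other than DA satisfies SP, IR, and PR. Then there are an allocation $\mu$ and a nonempty set $S$ of objects, all full at $\mu$, with the following property. For each $a\in S$, the domain of some agent $i$ with $\mu(i)=a$ confines $a$ to $S$, through a menu containing every object that is not full at $\mu$ and for which $i$ is eligible.
\end{lemma}

\begin{proof}
Call the rule $\phi$, and let $\mu$ be the DA allocation at some profile where $\phi$ differs from DA. Let $B_i$ consist of $0$, $\mu(i)$, and the objects for which $i$ is eligible and which, at $\mu$, have an empty seat or an occupant whom $i$ outranks. Then $\mu$ is stable at a profile if and only if each $i$ ranks $\mu(i)$ first in $B_i$.

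Say that $i$ \emph{loses} at $P$ if $\mu$ is stable at $P$ and $\mu(i)\,P_i\,\phi_i(P)$. Let $S$ consist of the assignments $\mu(i)$ of agents who lose at some profile. By the agent-optimality of DA, $S$ is nonempty. By IR, $0\notin S$.

\medskip
\noindent\textbf{Comparing two stable allocations.}
This step adapts the decomposition lemma for stable matchings \citep[see][]{RS}. Fix a profile $P$ at which $\mu$ is stable. Let $\nu=\phi(P)$, let $L$ be the set of losers at $P$, and let $T=\mu(L)\subseteq S$. A \emph{newcomer} at an object $b$ is an agent $k$ with $\nu(k)=b\neq\mu(k)$. If $b\in B_k$, such an agent loses.

Let $b\in T$. A loser assigned to $b$ by $\mu$ prefers it to her assignment under $\nu$, so $\nu$ fills $b$ with agents who outrank her. Hence every newcomer at $b$ loses. Also, the number of newcomers at $b$ is at least the number of losers in $\mu^{-1}(b)$ plus the number of empty seats of $b$ at $\mu$. There are at most $|L|$ newcomers at objects of $T$ in total. Summing over $T$ therefore shows that every object in $T$ is full at $\mu$, and that $\nu(L)\subseteq T$. In particular, as $P$ was arbitrary, every object in $S$ is full at $\mu$.

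We also claim that
\begin{equation}\label{eq:skip}
i\in L,\quad b\in B_i,\quad b\,P_i\,\nu(i)\quad\Longrightarrow\quad b\in T.
\end{equation}
This is clear if $b=\mu(i)$. Otherwise, $b$ is an object by IR. The allocation $\nu$ fills it with agents who outrank $i$, whereas $\mu$ does not. So there is a newcomer $k$ at $b$. Since $k$ outranks $i$, we have $b\in B_k$. Thus $k$ loses, and $b=\nu(k)\in T$.

\medskip
\noindent\textbf{Constructing the menus.}
Fix $a\in S$ and an agent $i$ with $\mu(i)=a$ who loses at a profile $P$. Let $A=\{\phi_i(\widetilde P_i,P_{-i}):\widetilde P_i\in\mathcal D_i\}$ and $E_a=A\cup B_i$. By SP, $P_i$ ranks every member of $A$ strictly below $a$. So $a\notin A$, and $P_i$ ranks $a$ first in $E_a$.

Let $\widetilde P_i\in\mathcal D_i$ rank $a$ first and $b$ second in $E_a$, and write $\widetilde P=(\widetilde P_i,P_{-i})$. Then $\mu$ is stable at $\widetilde P$, and $i$ loses there because $\phi_i(\widetilde P)\in E_a\setminus\{a\}$. Apply the previous step at $\widetilde P$. If $b=\phi_i(\widetilde P)$, then $b\in\nu(L)\subseteq S$. Otherwise $b\,\widetilde P_i\,\phi_i(\widetilde P)$. In that case $b\notin A$ by SP, so $b\in B_i$, and \eqref{eq:skip} gives $b\in S$. Thus $\mathcal D_i$ confines $a$ to $S$ through $E_a$. This menu contains the required objects because $B_i$ does.
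\end{proof}

This settles the question in the original setting of \citet{AB}, for arbitrary restrictions on the individual proposers.

\begin{theorem}\label{thm:marriage}
Fix the agents and their domains $(\mathcal D_i)_{i\in N}$, and let all capacities be one. DA is the unique rule satisfying SP, IR, and PR for all priorities and eligibility sets if and only if there is no nonempty $S\subseteq O$ with distinct agents $(i_a)_{a\in S}$ such that each $\mathcal D_{i_a}$ confines $a$ to $S$ through some menu.
\end{theorem}

\begin{proof}
If there is a second rule, Lemma~\ref{lem:anchor} supplies $S$ and the agents, who are distinct because $\mu$ assigns them distinct objects. Conversely, take the agents $i_a$ as holders and make everyone else ineligible for every object. The construction of a second stable rule in the proof of Theorem~\ref{thm:main} applies unchanged.
\end{proof}

We return to a common domain and impose full eligibility. An object can now be kept from an agent only by filling it. Accordingly, the \emph{support} of a trap is the set $U=S\cup\bigcup_{a\in S}(O\setminus E_a)$, and its \emph{weight} is $\sum_{x\in U}q_x$.

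\begin{theorem}\label{thm:size}
Fix a common domain $\mathcal D$, the capacities, and $n$, and assume full eligibility. If no trap has weight at most $n$, then DA is the unique rule satisfying SP, IR, and PR for every priority profile. The converse holds if each object is ranked first by some preference in $\mathcal D$.
\end{theorem}

\begin{proof}
If there is a second rule, Lemma~\ref{lem:anchor} gives a trap whose support consists of objects that are full at one allocation. Its weight is at most $n$.

For the converse, take a trap of weight at most $n$. Replacing each $E_a$ by $E_a\cup S$ preserves confinement, because $a$ can be ranked first overall. After shrinking $S$ as before, we have a trap of weight at most $n$ whose menus all contain $S$. Let $U$ be its support.

Choose a holder and $q_a-1$ residents for each $a\in S$, and $q_x$ residents for each $x\in U\setminus S$. A resident's aligned report ranks her object first. The aligned reports of any remaining agents are arbitrary. Priorities begin as follows, with all unlisted agents ranked lower:
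\begin{itemize}
\item at $a\in S$: its residents, then the holders other than $i_a$, then $i_a$;
\item at $x\in U\setminus S$: the holders whose menus contain $x$, then its residents;
\item at $x\in O\setminus U$: the holders.
\end{itemize}

When all reports are aligned, DA seats every resident and holder at her own object, since objects outside a holder's menu are filled by residents who outrank her. At unicyclic profiles, move each holder $i_a$ on the cycle to $s(a)$. She then prefers only $a$ and objects outside $E_a$, all of which are filled by agents who outrank her. The other agents keep their assignments, and each replaced occupant gives way to one of higher priority. So the allocation remains stable.

To verify $(*)$, let a pivotal holder $i_a$ rank $x\neq a$ first in $E_a$. Let the residents apply first, then the other holders, and then $i_a$. Objects outside $E_a$ reject her, so she reaches $x$. If $x=0$, she receives it. If $x\in O\setminus S$, she outranks every other applicant there. If $x\in S$, she starts a chain along the pointers that ends at the empty seat of $a$. All later applications come from agents who are neither holders nor residents of objects in $S$, and these agents cannot displace a holder from an object in her menu. So $i_a$ keeps $x$. By Lemma~\ref{lem:sp}, the modified rule satisfies SP.
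\end{proof}

Finally, consider the two domains of \citet{EYb}. Order the objects as $o_1<\cdots<o_m$, and let every preference rank $0$ last. The \emph{single-peaked} domain contains all such preferences that decline on each side of the best object as one moves away from it. The \emph{single-dipped} domain contains all those that rise on each side of the worst object as one moves away from it.

\begin{proposition}\label{prop:line}
Let $m\geq2$, assume full eligibility, and let $\mathcal D$ be the single-peaked or the single-dipped domain, with $0$ ranked last. DA is the unique rule satisfying SP, IR, and PR for every priority profile if and only if $n<\sum_{x\in O}q_x$.
\end{proposition}

\begin{proof}
Suppose $n<\sum_xq_x$ and some trap has weight at most $n$. Then some object $z$ lies outside its support, so $z\notin S$ and $z$ belongs to every menu. Let $a$ be a member of $S$ nearest to $z$ in the ordering. By symmetry, assume $a<z$.

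On the single-peaked domain, take a preference that begins with the objects from $a$ to $z$, in order. On the single-dipped domain, only the leftmost or rightmost object of a menu can be ranked first in it. Since $a<z$, object $a$ is the leftmost in $E_a$, and we take $o_1\succ\cdots\succ o_m$. In both cases, $a$ is first in $E_a$ and the second choice $b$ satisfies $a<b\leq z$. Then $b\notin S$, a contradiction. Uniqueness follows from the first part of Theorem~\ref{thm:size}.

Now suppose $n\geq\sum_xq_x$, and let $a=o_{m-1}$ and $b=o_m$. Both domains contain $o_1\succ\cdots\succ o_m$ and $o_m\succ\cdots\succ o_1$, so $\{a,b\}$ is a trap with both menus equal to $\{a,b,0\}$. Give $\sum_xq_x-2$ agents the highest priorities at every object. The aligned report is $o_m\succ\cdots\succ o_1$ for $q_b-1$ of them and $o_1\succ\cdots\succ o_m$ for the others. With these reports, they take every seat except one of $a$ and one of $b$. Two holders come next in every priority order, with $i_b$ above $i_a$ at $a$ and $i_a$ above $i_b$ at $b$. Any remaining agents come last and have arbitrary aligned reports.

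Modify DA by exchanging the holders' assignments whenever all reports are aligned. The result is stable, since any object that a holder prefers to her assignment is filled by agents who outrank her, and both seats pass to agents of higher priority. Property $(*)$ holds because each holder outranks the other at the other's object. By Lemma~\ref{lem:sp}, this rule satisfies SP, and it differs from DA.
\end{proof}

\end{document}
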